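\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\title{A Random Walk Proof of Condition Number Estimates\\
for MILU Preconditioners on Refined Quadtrees and Octrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the estimates of Hwang, Park, Lee, Hahn, and Kang for the Modified Incomplete LU (MILU) preconditioner on adaptive grids. The setting is a finite volume scheme for the Dirichlet Poisson problem with a positive $C^1$ coefficient, on a fixed balanced quadtree or octree that is refined uniformly $n$ times. We bound their Localized Estimator of Condition Number (LECN) by a single expectation over a random walk on the cells. A bound valid on every path gives the condition number $\cO(2^n)$ in both dimensions. On quadtrees, the walk is unlikely to meet any corner of the initial grid other than the nearest one, and that corner costs a factor of at most two. This yields their explicit LECN estimate, now at every cell and with the remainder $\cO(n^2 2^{n/2})$ in place of $o(2^n)$. The implied constants depend on the initial tree and the coefficient.
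\end{abstract}

\noindent\textbf{Key words.} MILU, Condition Number, Quadtree, Octree, Random Walk

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F35, 65N22, 60J10

\section{Introduction}

The cost of solving a symmetric positive definite system $Ax=y$ by conjugate gradients with a preconditioner $M$ is governed by the ratio $\kappa(M^{-1}A)$ of the extreme eigenvalues of $M^{-1}A$. For a second-order elliptic equation on a grid of size $h$, the unpreconditioned ratio is of order $h^{-2}$. Modified incomplete factorizations \cite{DKR,Gustafsson} aim to lower it to $h^{-1}$ while keeping the sparsity of $A$.

The early analyses perturb the diagonal. For the unperturbed Modified Incomplete LU (MILU) preconditioner, Beauwens \cite{Beauwens84,Beauwens89} obtained eigenvalue bounds from the structure of the matrix graph, and Yoon and Min \cite{YoonMin} proved the order $h^{-1}$ for uniform grids on irregular planar domains. Hwang, Park, Lee, Hahn, and Kang \cite{HPLHK} reached adaptive grids. They bound $\kappa(M^{-1}A)$ by the maximum of a quantity $\tau_K$ attached to each cell, the \emph{Localized Estimator of Condition Number} (LECN). For the $n$-th uniform refinement of a fixed balanced tree and a positive $C^1$ coefficient, they prove an explicit estimate of $\tau_K$ on quadtrees \cite[Theorem 4.4]{HPLHK} and the order $\tau_K=\cO(2^n)$ on octrees \cite[Theorem 4.10]{HPLHK}. Theirs is the only earlier proof known to us. It is an induction over the cells of the initial tree. It uses a lemma on a nonlinear recurrence, one lemma for each of the two types of jump in cell size, and a lemma on propagation through a uniform block. Octrees need a second induction.

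In this paper, we replace these steps by one linear inequality. It holds in both dimensions and has the same form whatever the sizes of the neighboring cells. Iterating it bounds $\tau_K$ by a weighted length of a random path. The geometric weights telescope, apart from boundedly many factors, so the order $\cO(2^n)$ is immediate. On quadtrees the leftover factors occur only at corners, and with high probability their total cost is at most $\frac43\cdot\frac32=2$. This is the constant in the explicit estimate of \cite{HPLHK}.

Several ingredients are borrowed. The LECN and its recurrence are taken from \cite{HPLHK}, and are reproved below. Inside a uniform block, the passage from harmonic to arithmetic means and the use of small binomial weights already appear in \cite[Lemma 4.9]{HPLHK}. Solving a linear recursion by weighted random paths is the classical device of von Neumann and Ulam \cite{FL}; random walks have also been used to construct incomplete factorizations \cite{QS}. What we add is the choice of a walk whose weights telescope across the interfaces, and the estimate at the corners.

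Section~\ref{sec:lecn} recalls MILU and the LECN on a graph. Section~\ref{sec:adaptive} treats quadtrees and octrees, using two lemmas that are proved in Appendix~\ref{sec:proofs}.

\section{MILU and Its Localized Estimator}\label{sec:lecn}

\subsection{Matrices on Ordered Graphs}

Let $\cV$ be a finite set with a total order $\prec$. Given $c_{KL}=c_{LK}\ge0$ and $b_K\ge0$, let
\[
A_{KL}=-c_{KL}\quad(K\ne L),\qquad A_{KK}=b_K+\sum_{L\ne K}c_{KL}.
\]
Distinct vertices with $c_{KL}>0$ are neighbors. The neighbors of $K$ that come before it are its \emph{precursors} $p(K)$, and the others are its \emph{successors} $s(K)$. Put $s_K=\sum_{L\in s(K)}c_{KL}$.

\begin{definition}[MILU and LECN]
Let $U$ be the strictly upper triangular part of $A$, and let $E$ be the diagonal matrix with entries
\begin{equation}\label{eq:pivot}
e_K=A_{KK}-\sum_{J\in p(K)}\frac{c_{KJ}\,s_J}{e_J}.
\end{equation}
The \textbf{MILU preconditioner} is $M=(E+U)^{\top}E^{-1}(E+U)$, and the \textbf{LECN} at $K$ is $\tau_K=e_K/(e_K-s_K)$.
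\end{definition}

We assume that every vertex has a precursor or satisfies $b_K>0$. Otherwise $e_K=s_K$ at some vertex, and the LECN gives no bound. Equation \eqref{eq:pivot} can be written as
\[
e_K-s_K=b_K+\sum_{J\in p(K)}c_{KJ}\Bigl(1-\frac{s_J}{e_J}\Bigr).
\]
By induction $e_K>s_K$. Hence $M$ is positive definite, $1\le\tau_K<\infty$, and
\begin{equation}\label{eq:rec}
\tau_K=1+\frac{s_K}{b_K+\sum_{J\in p(K)}c_{KJ}/\tau_J}.
\end{equation}

\subsection{From the LECN to the Condition Number}

The following is \cite[Proposition 2.5]{HPLHK}. Bounds of this kind, in terms of the diagonal dominance of the triangular factor, are classical; see \cite{AB,Beauwens84}.

\begin{proposition}\label{prop:lecn}
With $\tau=\max_K\tau_K$, we have $\kappa(M^{-1}A)\le\tau$.
\end{proposition}

\begin{proof}
Since $M=E+U+U^\top+U^\top E^{-1}U$, equation \eqref{eq:pivot} gives
\[
v^\top(A-M)v=\sum_{K}\frac1{e_K}\Bigl[s_K\sum_{L\in s(K)}c_{KL}v_L^2-\Bigl(\sum_{L\in s(K)}c_{KL}v_L\Bigr)^2\Bigr].
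\]
Each bracket is nonnegative by the Cauchy--Schwarz inequality, and is unchanged when every $v_L$ is replaced by $v_L-v_K$. Therefore
\[
0\le v^\top(A-M)v\le\sum_K\frac{s_K}{e_K}\sum_{L\in s(K)}c_{KL}(v_L-v_K)^2\le\Bigl(1-\frac1\tau\Bigr)v^\top Av .
\]
Thus $v^\top Mv\le v^\top Av\le\tau\,v^\top Mv$ for all $v$.
\end{proof}

\section{Variable Coefficients on Adaptive Grids}\label{sec:adaptive}

\subsection{Quadtrees and Octrees}

Let $\Omega=[0,a]^d$ with $d\in\{2,3\}$. A \emph{quadtree} ($d=2$) or \emph{octree} ($d=3$) $O_0$ is obtained from a uniform root grid of size $h$ by finitely many subdivisions of a cell into $2^d$ equal children. A cell $K$ of level $\cL(K)$ has side $\ell_K=2^{-\cL(K)}h$. Two cells are neighbors if their intersection is $(d-1)$-dimensional, and $f_{KL}$ denotes its length or area. As in \cite{HPLHK}, the tree is assumed to be \emph{balanced}: levels of neighbors differ by at most one. Subdividing every cell $n$ times gives the grid $O_n$, whose smallest side is denoted by $\bar h$.

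Root cells are ordered lexicographically, and the children of a cell take its place, again in lexicographic order. We only need one consequence. The precursors of $K$ are the neighbors across its $d$ lower faces, and the successors are those across its $d$ upper faces. Here the lower face in direction $i$ is the one on which $x_i$ is smallest.

\subsection{The Finite Volume Matrix}

Consider $-\nabla\cdot(\sigma\nabla u)=f$ with Dirichlet data, where $0<\sigma\in C^1(\Omega)$. Set $\Lambda=\sup\|\nabla\sigma\|_1/\sigma$, so that
\begin{equation}\label{eq:lip}
\sigma(x)\le e^{\Lambda\|x-x'\|_\infty}\sigma(x')\qquad(x,x'\in\Omega).
\end{equation}
Let $\sigma_K$ be the value of $\sigma$ at the center of $K$, and let $B_K$ be the number of faces of $K$ on $\partial\Omega$. In both dimensions, the matrix of \cite[Section 4.2]{HPLHK} on $\cV=O_n$ is given, for neighbors $K$ and $L$, by
\begin{equation}\label{eq:fvm}
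c_{KL}=\frac{2f_{KL}}{\ell_K+\ell_L}\,\sigma_{KL},\qquad
\sigma_{KL}=\frac{\ell_K+\ell_L}{\ell_K/\sigma_K+\ell_L/\sigma_L},\qquad
b_K=2B_K\,\ell_K^{d-2}\sigma_K .
\end{equation}
A cell without precursors has $b_K>0$, so Section~\ref{sec:lecn} applies.

\subsection{LECN Analysis by a Random Walk}

From now on, the constants in $\cO(\cdot)$ depend only on $O_0$ and $\Lambda$. In particular, they do not depend on $n$ or on the cell.

\begin{theorem}\label{thm:2d}
Let $O_0$ be a balanced quadtree, let $0<\sigma\in C^1(\Omega)$, and let $A$ be given by \eqref{eq:fvm}. Write $\xi_K$ for the sum of the coordinates of the upper right corner of $K$. Then, for every $n\ge1$ and every $K\in O_n$,
\begin{equation}\label{eq:main}
\tau_K\le\frac{2\,\xi_K\,e^{\Lambda\xi_K}}{\ell_K}+\cO\bigl(n^2\,2^{n/2}\bigr).
\end{equation}
\end{theorem}

To compare with \cite[Theorem 4.4]{HPLHK}, let $K$ be the $(i,j)$-th subcell of a cell $C_k\in O_0$ with upper right corner $(a_{k,x},a_{k,y})$. Then $\ell_K=2^{-n-\cL(C_k)}h$ and $\xi_K=a_{k,x}+a_{k,y}-(2^{n+1}-i-j)\ell_K$, so the main term of that theorem is
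\[
g_{k,n,(i,j)}=\frac{2\,(a_{k,x}+a_{k,y})\,e^{\Lambda\xi_K}}{\ell_K}\ \ge\ \frac{2\,\xi_K\,e^{\Lambda\xi_K}}{\ell_K}.
\]
It asserts $\tau_K\le g_{k,n,(i,j)}+o(2^n)$ when $i,j\ge2$ and $\max(i,j)=2^n-1$, and $\tau_K\le c\,g_{k,n,(i,j)}+o(2^n)$ for all $(i,j)$ and some $c$ independent of $n$. Theorem~\ref{thm:2d} gives both assertions, with $c=1$.

Since $\xi_K\le2a$, Proposition~\ref{prop:lecn} turns \eqref{eq:main} into a bound for the condition number.

\begin{corollary}\label{cor:kappa}
Under the assumptions of Theorem~\ref{thm:2d}, $\kappa(M^{-1}A)=\cO(2^n)=\cO(\bar h^{-1})$. If $\sigma$ is constant, then
\[
\kappa(M^{-1}A)\le\frac{4a}{h}\,2^{\,n+\max_{C\in O_0}\cL(C)}+\cO\bigl(n^2\,2^{n/2}\bigr).
\]
\end{corollary}

\begin{remark}\label{rmk:uniform}
For constant $\sigma$ we thus have $\kappa(M^{-1}A)\le c\,2^{n+\max\cL(C)}$ with $c=5a/h$, the same for all trees on a given root grid, once $n\ge n_0(O_0)$. In \cite[Corollary 4.5]{HPLHK} a bound of this form is written without a threshold. It is deduced there from the quadtree theorem, whose $o(2^n)$ term also depends on $O_0$, so we read it as a statement about large $n$. We do not claim a tree-independent constant for small $n$.
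\end{remark}

We now set up the proof, for $d=2$ and $d=3$ together. In either case $\xi_K$ is the maximum of $x_1+\dots+x_d$ on $K$. Put $N=2^n$, so that every $\ell_K$ is comparable to $1/N$. Since each $\tau_K$ is finite, we may assume that $n$ is large.

Let $H$ be the smallest side in $O_0$, and cut $\Omega$ into a uniform array of \emph{tiles} of side $H$. Each tile lies in one cell of $O_0$. For large $n$ it is therefore a uniform array of cells of $O_n$, with an even number, at least four, along each side. A cell that touches the boundary of its tile is a \emph{rim cell}, and the other cells are \emph{inner}. Let $\varepsilon_K=\Lambda\ell_K$ for inner cells and $\varepsilon_K=3\Lambda\ell_K$ for rim cells.

The neighbors $L$ across the upper face of $K$ in direction $i$ all have the same size. Define
\[
r_i(K)=\frac{2\ell_K}{\ell_K+\ell_L}\in\Bigl\{\frac23,\,1,\,\frac43\Bigr\},\qquad \pi_K=\prod_{i=1}^d r_i(K),
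\]
with $r_i(K)=1$ if that face lies on $\partial\Omega$. On a given tile, $r_i$ is constant on the last layer of cells in direction $i$, and equals $1$ elsewhere.

\begin{definition}[Backward Walk]
A cell is \textbf{terminal} if one of its lower faces lies on $\partial\Omega$. For a nonterminal cell $K$ and a precursor $J$ across its lower face in direction $i$, let
\[
Q(K,J)=\frac{r_i(K)}{\sum_j r_j(K)}\cdot\frac{f_{KJ}}{\ell_K^{d-1}},\qquad
\delta(K,J)=\prod_{j\ne i}\frac{r_j(J)}{r_j(K)} .
\]
The precursors cover each lower face, so $\sum_JQ(K,J)=1$. The \textbf{backward walk} $K_0,K_1,\dots,K_t$ is the Markov chain with transition probabilities $Q$, stopped at its first terminal cell.
\end{definition}

A step from $K$ within a tile lowers $\xi$ by exactly $\ell_K$, and has $\delta=1$. Any other step passes to the next lower tile in one direction, and changes $\xi$ by $\cO(1/N)$. Hence a path never returns to a tile, changes tile $\cO(1)$ times, and satisfies
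\begin{equation}\label{eq:length}
\sum_{m<t}\ell_{K_m}\le\xi_{K_0}+\cO(1/N),\qquad t=\cO(N).
\end{equation}

The first lemma linearizes \eqref{eq:rec}. Its proof is in Appendix~\ref{sec:proof-step}.

\begin{lemma}\label{lem:step}
If $K$ is terminal, then $\tau_K\le1+d$. Otherwise,
\[
\ell_K\tau_K\le\ell_K+\sum_{J\in p(K)}Q(K,J)\;e^{\varepsilon_K}\,\frac{\pi_K}{\pi_J}\,\delta(K,J)\;\ell_J\tau_J .
\]
\end{lemma}

When this inequality is iterated, the ratios $\pi_K/\pi_J$ telescope. We obtain
\begin{equation}\label{eq:expect}
\ell_{K_0}\tau_{K_0}\le\mathbb{E}[S],\qquad S=\sum_{m<t}W_m\,\ell_{K_m}+(1+d)\,W_t\,\ell_{K_t},
\end{equation}
where
\[
W_m=\frac{\Delta_m}{\pi_{K_m}}\exp\Bigl(\sum_{k<m}\varepsilon_{K_k}\Bigr),\qquad
\Delta_m=\pi_{K_0}\prod_{k<m}\delta(K_k,K_{k+1}).
\]
Only $\cO(1)$ of the factors $\delta$ differ from $1$, and each is at most $2^{d-1}$. Together with \eqref{eq:length}, this shows that
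\begin{equation}\label{eq:crude}
W_m=\cO(1)\quad\text{and}\quad S=\cO(1)\qquad\text{on every path.}
\end{equation}
The second lemma is needed only for the explicit constant. Its proof is in Appendix~\ref{sec:proof-corner}.

\begin{lemma}\label{lem:corner}
Let $d=2$. With probability $1-\cO(n^2/\sqrt N)$, the walk visits $\cO(n)$ rim cells and satisfies $\Delta_m\le2$ for all $m\le t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
Start the walk at $K_0=K$, and consider the event of Lemma~\ref{lem:corner}. By \eqref{eq:crude}, the rim cells and the terminal cell contribute $\cO(n/N)$ to $S$. By \eqref{eq:length}, $\sum_{k<t}\varepsilon_{K_k}\le\Lambda\xi_K+\cO(n/N)$. At an inner cell $\pi_{K_m}=1$, so $W_m\le2e^{\Lambda\xi_K}+\cO(n/N)$. Using \eqref{eq:length} again,
\[
S\le2\,\xi_K\,e^{\Lambda\xi_K}+\cO(n/N).
\]
Off this event, $S=\cO(1)$. Hence \eqref{eq:expect} gives $\ell_K\tau_K\le2\xi_Ke^{\Lambda\xi_K}+\cO(n^2/\sqrt N)$, which is \eqref{eq:main}.
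\end{proof}

The octree estimate \cite[Theorem 4.10]{HPLHK} needs no further work.

\begin{theorem}\label{thm:3d}
Let $O_0$ be a balanced octree, let $0<\sigma\in C^1(\Omega)$, and let $A$ be given by \eqref{eq:fvm}. Then $\max_{K\in O_n}\tau_K=\cO(2^n)$ and $\kappa(M^{-1}A)=\cO(2^n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:expect} and \eqref{eq:crude}, $\ell_K\tau_K=\cO(1)$. Apply Proposition~\ref{prop:lecn}.
\end{proof}

\section{Conclusion}

For uniform refinements of a fixed balanced tree and a positive $C^1$ coefficient, the quadtree and octree theorems of \cite{HPLHK} both follow from the expectation \eqref{eq:expect}. The order of the condition number comes from a bound on every path, and the explicit quadtree constant comes from a bound on most paths. The number of tiles enters our implied constants. It would be useful to control this dependence for families of trees that grow more intricate as they are refined.

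\appendix
\section{Proofs of the Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:proof-step}

\begin{proof}
By \eqref{eq:fvm}, $c_{KL}\le2f_{KL}\sigma_K/\ell_K$, so $s_K\le2d\,\ell_K^{d-2}\sigma_K$. For terminal $K$ this is at most $d\,b_K$, and \eqref{eq:rec} gives $\tau_K\le1+d$.

Now let $K$ be nonterminal. We claim that $\sigma_{KL}\le e^{\varepsilon_K}\sigma_{KJ}$ for any neighbors $J,L$ of $K$. Both numbers are means of values of $\sigma$ at points within $\frac32\ell_K$ of the center of $K$ in the maximum norm, so \eqref{eq:lip} gives the claim for rim cells. For an inner cell, the three cells have equal size, and
\[
\frac{\sigma_{KL}}{\sigma_{KJ}}=\frac{1+\sigma_K/\sigma_J}{1+\sigma_K/\sigma_L}\le\frac{1+e^{\Lambda\ell_K}}{1+e^{-\Lambda\ell_K}}=e^{\Lambda\ell_K}.
\]

For a precursor $J$ in direction $i$, the claim and \eqref{eq:fvm} give
\[
\ell_Ks_K\le e^{\varepsilon_K}\sigma_{KJ}\,\ell_K^{d-1}\sum_jr_j(K),\qquad
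\ell_Jc_{KJ}=\sigma_{KJ}\,f_{KJ}\,r_i(J).
\]
Consequently,
\[
\ell_Ks_K\,Q(K,J)\le\theta_J\,\ell_Jc_{KJ},\qquad\text{where}\quad
\theta_J=e^{\varepsilon_K}\frac{r_i(K)}{r_i(J)}=e^{\varepsilon_K}\frac{\pi_K}{\pi_J}\,\delta(K,J).
\]
Insert this lower bound for $c_{KJ}$ in \eqref{eq:rec}, and drop $b_K$. Since a weighted harmonic mean is at most the corresponding arithmetic mean,
\[
\ell_K(\tau_K-1)\le\Bigl(\sum_{J\in p(K)}\frac{Q(K,J)}{\theta_J\ell_J\tau_J}\Bigr)^{-1}\le\sum_{J\in p(K)}Q(K,J)\,\theta_J\,\ell_J\tau_J .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner}}\label{sec:proof-corner}

\begin{proof}
\emph{Rim cells.} Each step goes left or down, and either direction has conditional probability at most $\frac23$. Call a path \emph{regular} if it has no $4n$ consecutive steps in the same direction. Since $t=\cO(N)$, the path fails to be regular with probability $\cO(N)(2/3)^{4n}=\cO(1/N)$. The cells that a path visits in one row or column of a tile are joined by consecutive steps in one direction. A regular path therefore visits $\cO(n)$ rim cells.

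\smallskip
\emph{Corner steps.} Call a step $K\to J$ a \emph{corner step} if $\delta(K,J)\ne1$. By symmetry, we describe only downward ones. Such a step leaves a tile $T$ through its bottom side and has $r_1(J)\ne r_1(K)$. So $K$ or $J$ lies in the last column of its tile. As $\ell_J\le2\ell_K$, the cell $K$ lies in the last two columns of $T$. We say that the step occurs \emph{at} the lower right vertex $P$ of $T$. A corner step at $P$, downward or leftward, enters the tile whose upper right vertex is $P$. Hence a path has at most one corner step at each vertex. Let $P_0$ be the tile vertex nearest to the center of $K_0$. All other tile vertices are at distance at least $H/2$ from that center.

\smallskip
\emph{The nearest vertex costs at most $2$.} Suppose that no corner step occurs at a vertex other than $P_0$. As long as there has been no corner step, $\Delta_m=\pi_{K_0}\le\frac{16}9$. Suppose that a downward corner step $K\to J$ leaves $T$ at $P_0$. The tile of $K_0$ has $P_0$ as a vertex, so it is $T$ or the tile to the right of $T$, and $K_0$ lies in its quarter adjacent to $P_0$. Thus $r_2(K_0)=1$, and both $r_1(K_0)$ and $r_1(K)$ belong to $\{1,\rho\}$, where $\rho\in\{\frac23,1,\frac43\}$ is the value of $r_1$ on the last column of $T$. After this step,
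\[
\Delta_m=r_1(J)\,\frac{r_1(K_0)}{r_1(K)}\le\frac43\cdot\frac32=2 .
\]

\smallskip
\emph{The other vertices are rarely met.} Fix $P\ne P_0$, and suppose that a regular path makes a downward corner step at $P$ from $K_m\in T$. Steps have length $\cO(1/N)$, so $m\ge8n$ for large $n$. The cell $Z=K_{m-8n}$ is within $\cO(n/N)$ of $P$, so it lies in $T$ or in the tile $T^+$ whose lower left vertex is $P$. By regularity, there are at least two leftward steps between $Z$ and $K_m$. Since $K_m$ is in the last two columns of $T$, we must have $Z\in T^+$. A leftward corner step leads to the same conclusion. Thus the walk visits one of the $\cO(n^2)$ cells of $T^+$ within $\cO(n/N)$ of $P$.

Fix such a cell $Z$. Condition on the path up to the first cell $Z'$ that it visits in $T^+$ outside the last row and column; without such a visit, it cannot reach $Z$. Either $Z'=K_0$, or $Z'$ is in the next-to-last row or column of $T^+$. In both cases its center is at distance at least $H/2$ from $P$. To reach $Z$, the walk must then make a prescribed number $k$ of steps, with $1/k=\cO(1/N)$, of which a prescribed number $j$ go left. These steps are fair coin tosses, because $r_1=r_2=1$ in this part of $T^+$. So $Z$ is visited with probability at most
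\[
\binom kj2^{-k}\le k^{-1/2}=\cO(N^{-1/2}).
\]
Summing over the $\cO(n^2)$ cells $Z$ and the $\cO(1)$ vertices $P$ completes the proof.
\end{proof}

\end{document}
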